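# Patch Contacts Can Destroy Sensitivities: Robustly Nondifferentiable Outcomes for a Single Rigid Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the sensitivities used in direct optimal control need not exist when a rigid body settles onto a face in three dimensions. We consider one convex polytope, padded or not, that falls under gravity onto a frictionless plane with inelastic impacts. For every $\alpha\in(0,1)$, we construct an open set of shapes and inertia tensors, with the mass concentrated in a core. Each of these bodies has an open set of initial states, from almost all of which the motion is unique, has only transversal impacts and reaches a lasting patch contact in finite time. Nevertheless, the final orientation is differentiable at no point of this set and is not $\alpha$-Hölder continuous on any subset of positive measure. A small error $\varepsilon$ in the vertical velocity changes it, on average, by at least a constant times $\varepsilon^\alpha$. For an associated problem with one scalar control, every lower semicontinuous approximation of the cost with small mean error $\delta$ has at least a constant times $\delta^{1-1/\alpha}$ local minimizers, whichever discretization produced it. The cause is a chaotic sequence of infinitely many impacts that ends in finite time.

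## I. INTRODUCTION

Direct optimal control replaces a dynamical system by a discretization and passes its derivatives to an optimizer. For nonsmooth systems, a fixed time grid can give incorrect derivatives and spurious local minima, however small the step is [1]. Event-based schemes such as Finite Elements with Switch Detection and Jumps (FESD-J) [2] therefore locate every switch. Dietz, Nurkanović, Albrecht and Diehl [3] brought this approach to padded polytopes with patch contacts. They represent the force on a patch by an equivalent contact point (ECP), relate the resulting impact law to that of Moreau [4], and solve planar examples with high accuracy.

This program presupposes that the exact dynamics has sensitivities for a discretization to recover. That is true along a fixed, finite sequence of transversal events [5]. For orthogonal constraints, outcomes are continuous [6] and, with finitely many admissible events, piecewise differentiable [7]. Other simultaneous impacts cause discontinuities [6], [7], whose effect on gradient estimates is studied in [8]. The working picture is thus one of smooth branches separated by grazing and simultaneous impacts; see the recent survey [9].

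A body that rocks onto a face, however, can undergo infinitely many impacts in finite time [10]. For a single constraint, the tail of such a sequence can be replaced by a local map and linearized [11]. In forced oscillators, interrupted impact sequences are a source of long-time chaos [12], [13]. Closest to the present work, Baranyai and Várkonyi [14] observed that the chattering of spatial bodies with several contact points is sensitive to initial conditions. They analyzed it as a nondeterministic system with linearized kinematics and no external forces. These works do not decide whether the state of a rigid body after settling is differentiable almost everywhere.

### A. Contribution

We prove that it need not be, already for one polytope under gravity on a frictionless plane with inelastic impacts. The failure occurs for an open set of bodies and an open set of initial states. It involves neither grazing nor vanishing contact forces, and it persists on every subset of positive measure. For a suitable body, regularity fails in the mean with any prescribed Hölder exponent (Section II).

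The proof constructs a trapping region in which each cycle of impacts shrinks the motion by a fixed factor, but expands its phase by an arbitrarily large one (Section III). It uses three known ideas: return maps modulo scaling [15], the many branches created by interrupted chattering [12], [13], and the growth lemma of billiard theory [16]. The competition between contraction and expansion is the one behind Weierstrass-type functions [17].

We then derive a lower bound on the number of local minimizers of accurate discretizations of an associated control problem (Section IV).

### B. Notation

One-sided limits are written $\nu(t^\pm)$. The relation $0\le a\perp b\ge0$ means that $a$ and $b$ are nonnegative with zero product. The third unit vector is $\mathbf e_z$, and $R_z(\psi)$ is the rotation about it by $\psi$. The length of an interval $I$ is $|I|$. The letter $C$ denotes positive constants that may change from line to line.

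## II. A RIGID BODY SETTLING INTO A PATCH CONTACT

Section II-A states the model and Section II-B specifies the bodies. The main result follows in Section II-C.

### A. Complementarity Lagrangian System

The body is a convex polytope swept by a ball of radius $r_{\rm p}\ge0$. The vertices $v_i$ of the polytope are given in a frame at the center of mass (CoM). Mass and gravitational acceleration equal one, and $J$ is the inertia tensor. For a configuration $q=(c,R)\in\mathbb R^3\times SO(3)$, let $\gamma=R^\top\mathbf e_z$. The gaps to the horizontal plane are
$$\varphi_i(q)=c_3+\gamma^\top v_i-r_{\rm p},$$
and their minimum is the signed distance. In local coordinates, the dynamics reads
$$
\begin{aligned}
&\dot q=\nu,\qquad M(q)\,d\nu=f(q,\nu)\,dt+\textstyle\sum_i\nabla\varphi_i(q)\,d\lambda_i,\\
&0\le\varphi_i(q)\perp d\lambda_i\ge0,\\
&0\le\Lambda_i(t)\perp\nabla\varphi_i(q(t))^\top\nu(t^+)\ge0\quad\text{if }\varphi_i(q(t))=0 .
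\end{aligned}\tag{1}
$$
Here $f$ contains gravity and the inertial terms, $\nu$ has bounded variation, the $d\lambda_i$ are finite measures, and $\Lambda_i(t)=d\lambda_i(\{t\})$ are the impulses. The last line is Moreau's inelastic impact law. The ECP of [3] is the force-weighted mean of the contact points.

### B. The Bodies

We consider polytopes with a quadrilateral face whose vertices are $(-d_i,-H)$, where $d_i\in\mathbb R^2$. For small $a,b>0$, the *nominal data* are
$$d_{1,2}=(b,\pm a),\qquad d_{3,4}=(-7,\pm5),\qquad H=3,\qquad J=\mathrm{Id}.\tag{2}$$
The face is thus a trapezoid, and the CoM lies above an interior point close to its short edge.

Let $\mathcal B(a,b,\varepsilon_0)$ be the set of bodies whose data $(d_1,\dots,d_4,H,J)$ differ from (2) by less than $\varepsilon_0$ and satisfy
$$|J_{13}|<\varepsilon_0J_{23}.\tag{3}$$
These conditions are open. The remaining vertices and the padding radius are arbitrary.

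Such bodies exist. Let four side faces slope outward from the trapezoid at $45^\circ$, and close the polytope at height $3$ above the CoM. It then contains the ball of radius $2$. Every $J$ close to $\mathrm{Id}$ is the inertia tensor of a homogeneous ellipsoidal core close to the ball of radius $\sqrt{5/2}$. The quadrilateral face survives small changes of the halfspace representation.

### C. Nonexistence of Sensitivities

For $\gamma$ near $\mathbf e_z$, define the tilt $\theta=(\gamma_1,\gamma_2)$ and write $R=R_z(\psi)Q(\theta)$, where $Q(\theta)$ is the smallest rotation taking $\gamma$ to $\mathbf e_z$. We follow the yaw angle $\psi$ continuously in time.

We call a contact-free initial state *regular* if (1) has exactly one solution on $[0,1]$ and this solution has the following properties.

- The impacts accumulate only at one time $t_\infty<1$, after which the face lies flat on the plane.
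- At each impact exactly one vertex arrives. It has nonzero normal speed and takes the whole impulse. Any vertex previously in contact lifts off with positive speed.
- From the first impact on, the total normal force is at least $1/100$.

For a regular state, let $\Psi=\psi(1)$. A *vertical segment of length $\ell$* is the family of initial states obtained from one state by adding $u\in[0,\ell]$ to $\dot c_3$. Along it we write $\Psi(u)$.

**Theorem 1.** *For every $\alpha\in(0,1)$ there are $a,b,\varepsilon_0>0$ such that each body in $\mathcal B(a,b,\varepsilon_0)$ has a nonempty open set $U$ of contact-free initial states and a constant $C$ with the following properties. On every vertical segment in $U$ of length $\ell>0$:*

*(i) All but countably many states are regular.*

*(ii) There is a point $u_*$ with $|\Psi(u_+)-\Psi(u_-)|\ge\ell^\alpha/C$ for all regular $u_-<u_*<u_+$ close enough to $u_*$.*

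*(iii) The function $\Psi$ is not $\alpha$-Hölder continuous on any set of positive measure.*

*(iv) For $0<\varepsilon\le\ell^2/C$,*
$$\frac1\ell\int_0^{\ell-\varepsilon}|\Psi(u+\varepsilon)-\Psi(u)|\,du\ \ge\ \frac{\varepsilon^\alpha}{C}.\tag{4}$$

From the nonregular states of $U$, the body eventually hits the plane with its whole face. How that impact is resolved does not matter.

**Corollary 1.** *Almost every state of $U$ is regular. However the time-one map of (1) is defined on the other states, it is differentiable at no point of $U$, and it is approximately differentiable only on a null set.*

Both statements are proved in Appendix E from the results of the next section.

## III. CHAOTIC IMPACT SEQUENCES IN FINITE TIME

The motion repeats one cycle on ever smaller scales. The body tips slowly over the short edge while rocking quickly between the two ends of that edge. It falls back just before this rocking would have died out, strikes the two far vertices and starts again. Which far vertex it strikes first depends on the phase of the rocking.

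Section III-A reduces the model, and Section III-B computes one cycle. Section III-C shows that the cycles form an expanding map, and Section III-D transfers this to the yaw angle.

### A. Reduction to a Cone

Set $z=c_3-r_{\rm p}-H\gamma_3$. The four gaps of the face are then exactly linear, $\varphi_i=z-d_i^\top\theta$. All other gaps are positive for small $\xi=(\theta,z)$.

The horizontal position and $\psi$ enter neither the Lagrangian nor the gaps. Their momenta are therefore conserved, also at impacts. With the vertical angular momentum $L$, we obtain
$$\dot\psi=\frac{L}{\gamma^\top J\gamma}-\Gamma(\theta)^\top\dot\theta\tag{5}$$
for a smooth function $\Gamma$. We always take $L\in[1,2]$.

Routh reduction gives a system of the form (1) for $\xi$. Its mass matrix and force, again called $M$ and $f$, are smooth, and
$$f(\xi,0)=-\nabla\mathcal V(\xi),\qquad \mathcal V=z+H\gamma_3+\frac{L^2}{2\gamma^\top J\gamma}.$$
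For $J=\mathrm{Id}$, the reduced kinetic energy is $\frac12(\dot z+H\dot\gamma_3)^2+\frac12|\dot\gamma|^2$. In that case $M(0)=\mathrm{Id}$ and $f(0,0)=-\mathbf e_z$ for every $L$.

The four normals $(-d_i,1)$ satisfy one linear relation, and none of its coefficients vanishes. Matching the four terms of this relation with their nominal values defines a linear change of coordinates close to the identity. After it, every body near (2) has the same admissible set
$$\mathcal K=\{\xi=(x,y,z):\ z\ge bx+a|y|,\ \ z\ge-7x+5|y|\}.$$
We denote the facets of this cone by $F_\pm$ and $G_\pm$. Their normals $n_i$ are $(-b,\mp a,1)$ and $(7,\mp5,1)$, respectively. A facet corresponds to a vertex contact of the body, and the apex to the patch contact.

Measuring time in units of $\tau$ and $\xi$ in units of $\tau^2$ turns the equation of motion into
$$M(\tau^2\xi)\,d\dot\xi=f(\tau^2\xi,\tau\dot\xi)\,dt+\textstyle\sum_in_i\,d\lambda_i .\tag{6}$$
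The coefficients are smooth in $\tau$, $L$ and the body data. For nominal data and $\tau=0$, they do not depend on $L$ and describe a unit point mass in $\mathcal K$ under the force $-\mathbf e_z$. We call this the *limit model*.

**Lemma 1.** *Fix small $a,b>0$ and a bounded set of states. For small $\tau$ and data close to (2), solutions of (6) behave as follows within this set.*

*(a) A solution that starts tangentially in the interior of a facet, or enters it tangentially across an edge with nonzero crossing speed, slides on that facet until it reaches its boundary. The normal force exceeds $1/100$.*

*(b) If it reaches an edge transversally and away from the apex, its velocity is projected in the metric $M$ onto the plane of the adjacent facet. It enters that facet with nonzero crossing speed.*

*(c) The only solution from $\xi=\dot\xi=0$ is the constant one.*

The proof is given in Appendix A.

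### B. Rocking and Passage Near the Apex

We call the edge $F_+\cap F_-$ the *valley*. On $F_\pm$, let $X$ be the coordinate along the valley and $Y$ the distance from it. Then $F_\pm=\{0\le Y\le mX\}$, where $m\to7/5$ as $a,b\to0$. In the limit model,
$$\ddot X=-B,\qquad \ddot Y=-A .$$
At $Y=0$ the solution changes facet, with $\dot X$ unchanged and $\dot Y^+=-e\dot Y^-$. The constants are
$$A=\frac{a}{\sqrt{(1+b^2)(1+a^2+b^2)}},\qquad B=\frac b{\sqrt{1+b^2}},\qquad e=1-\frac{2a^2}{1+a^2+b^2}.$$

A state just after a valley crossing is given by its side $\pm$ and by $X>0$, $W=\dot X$ and $p=\dot Y>0$. We use the coordinates
$$w=\sqrt{W^2+2BX},\qquad \sigma=\frac{2p}{A(1-e)w},\qquad r=\sigma-\frac{W+w}{Bw}.\tag{7}$$
The scaling in (6) divides $w$ by $\tau$ and leaves $r$ and $\sigma$ unchanged.

Let $w=1$ and ignore the facets $G_\pm$. The valley crossings then accumulate at time $\sigma$, whereas $X=0$ is reached at time $\sigma-r$ with $\dot X=-1$. In terms of $\rho=\sigma-t$, the arc with index $k\ge0$ occupies $\sigma e^{k+1}\le\rho\le\sigma e^k$, and on it
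$$Y=\tfrac A2(\sigma e^k-\rho)(\rho-\sigma e^{k+1}),\qquad \dot Y=A\big(\rho-\tfrac{1+e}2\sigma e^k\big).\tag{8}$$
In particular,
$$Y\le\frac{A(1-e)^2}{8e}\rho^2,\qquad|\dot Y|\le\frac{A(1-e)}{2e}\rho .\tag{9}$$

Shortly before $X=0$, the actual solution passes from some $F_s$ to $G_s$. We call this an *exit on side $s$*.

**Proposition 1.** *For every small $a>0$ there are $b_*>0$ and smooth functions $\hat r,\hat\sigma,\hat w$ of $(Y,V,b)$ near $(0,0,b_*)$ with the following property. Suppose that a solution of the limit model exits on side $s$ away from the apex, and that its arc, if continued, would reach $X=0$ with $\dot X=-1$ and $(Y,\dot Y)=(Y,V)$. Then it visits $G_s$, $G_{-s}$, $F_{-s}$ and next crosses the valley at $(\hat r,\hat\sigma,\hat w)$.*

*At $(0,0,b_*)$ we have $\hat r=0$ and $\partial_b\hat r>0$. At the same point, as $a\to0$,*
$$\frac{b_*}{a^3}\to\frac{197}{112},\qquad \hat w\to\frac{197}{1665},\qquad a^3\partial_V\hat r\to-\Big(\frac{111}{197}\Big)^2,\qquad\frac{p^2}{2eAX}\to\frac{56}{197},\tag{10}$$
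*where $p$ and $X$ belong to the new crossing.*

The computation is carried out in Appendix B.

### C. An Expanding Return Map

Define $E=-A\,\partial_V\hat r$ at $(0,0,b_*)$. By (10), as $a\to0$,
$$E\to\infty,\qquad E\,\frac{1-e}{2e}\to\Big(\frac{111}{197}\Big)^2<\frac13.\tag{11}$$
Take $b$ slightly larger than $b_*$, and let $\bar r>0$ and $\bar\sigma$ be the values of $\hat r$ and $\hat\sigma$ at $(0,0,b)$.

Let $\mathcal T$ map a crossing to the first crossing after the next exit, and mark the coordinates of the image by a superscript $+$. Inserting (8) with $\rho=r$ into Proposition 1 gives, for $r=O(\bar r)$,
$$r^+=\bar r-E\big(r-\tfrac{1+e}2\sigma e^k\big)+O(\bar r^2),\qquad \sigma e^{k+1}<r<\sigma e^k .\tag{12}$$
By (11), this is a sawtooth with very steep teeth whose deviation from $\bar r$ is less than $r/3$. The steepness produces chaos. The small height keeps $r$ positive, so the rocking never dies out before the next exit.

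We use the coordinates (7) for the full model as well. For both sides, consider
$$\mathcal D=\{\bar r/4\le r\le2\bar r,\ \ |\sigma-\bar\sigma|\le K\bar r,\ \ 0<w\le\varepsilon_0,\ \ 1\le L\le2\}.$$
On $\mathcal D$ we take the coordinates $\zeta=(r,\sigma,\log w,L)$ and the norm
$$\|d\zeta\|=\max\{|dr|,\ |d\sigma|/K,\ |d\log w|/K,\ |dL|/K\}.$$
A smooth curve is *unstable* if its tangents satisfy $\|d\zeta\|=|dr|>0$. Its *width* is the length of its projection onto the $r$-axis. Put $\ell_0=(1-e)\bar r/5$.

**Proposition 2.** *For every small $a>0$ there are $K\ge2$ and $b,\varepsilon_0,S_0>0$ such that the following holds for all bodies with data within $\varepsilon_0$ of (2).*

*(a) From finitely many singular hypersurfaces of $\mathcal D$, the solution runs into the apex. From all other points, it undergoes finitely many impacts as in Lemma 1(b), exits, and arrives at $\mathcal T(\zeta)\in\mathcal D$. Moreover, $1/9<w^+/w<1/8$.*

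*(b) The singular points of an unstable curve have $r$-coordinates at least $\ell_0$ apart, and the exit side changes at each of them. Every unstable curve of width at least $11\ell_0$ contains one.*

*(c) Off the singular set, $\mathcal T$ maps unstable curves to unstable curves with $|dr^+|\ge\frac E2|dr|$. Furthermore, $\|D\mathcal T\|\le2E$ and $\|D^2\mathcal T\|\le1/\bar r$.*

*(d) Starting from a point with scale $w$, let $t<t'$ be the first two exit times, and let $s=\pm1$ be the side at $t$. Then $t'-t\le Cw$, and $|\xi|\le Cw^2$, $|\dot\xi|\le Cw$ on $[t,t']$, with $C$ independent of the body. In addition,*
$$\int_t^{t'}y\,dt=-sS_0w^3(1+\vartheta),\qquad|\vartheta|\le\tfrac14 .$$

Appendix C contains the proof. All estimates are first made for the limit model. They persist because one cycle contains a bounded number of transversal impacts.

### D. From Expansion to Jumps

By (3) and (5), the yaw rate contains a term proportional to $y$. Proposition 2(d) therefore makes the $n$-th cycle contribute about $\pm w_n^3$ to $\Psi$, up to a constant factor. The sign is the exit side. The amplitude decays no faster than $729^{-n}$, while the sign alternates on intervals of initial states of length roughly $E^{-n}$.

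**Proposition 3.** *Let $a$ be small, with $E\ge3000$. Take $b$ and $\varepsilon_0$ from Proposition 2, decreasing $\varepsilon_0$ if necessary. Each body in $\mathcal B(a,b,\varepsilon_0)$ has a nonempty open set $U$ of contact-free states and constants $C,\eta>0$ with the following properties.*

*(a) Each vertical segment in $U$ has length at most one and contains only countably many nonregular states. The regular states form a Borel set, on which $\Psi$ is continuous and varies by less than $\pi$.*

*(b) If the segment has length $\ell\ge C(4/E)^n$, it contains disjoint intervals $I$ of total length at least $\ell/2$ with*
$$C^{-1}(2E)^{-n}\le|I|\le C(2/E)^n.\tag{13}$$
*Each $I$ contains two adjacent open intervals $I_-,I_+$ of length $\eta|I|$ such that*
$$|\Psi(u_+)-\Psi(u_-)|\ge729^{-n}/C\qquad\text{for all regular }u_\pm\in I_\pm.\tag{14}$$

The proof is in Appendix D.

## IV. CONSEQUENCES FOR DIRECT OPTIMAL CONTROL

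We now fix a body and a vertical segment from Theorem 1 and regard the throwing speed $u$ as a control. Section IV-A concerns accuracy and Section IV-B concerns local minimizers.

### A. Propagation of Errors

By (4), the difference quotients of $\Psi$ have mean absolute value at least $\varepsilon^{\alpha-1}/C$, so they diverge as the increment tends to zero.

Suppose also that an earlier computation leaves an error $h^p$ in the vertical velocity. Even if the subsequent motion is computed exactly, the mean error of the final yaw angle is at least $h^{\alpha p}/C$. Given $p$, the body can be chosen so that $\alpha p$ is arbitrarily small. This loss belongs to the model and cannot be removed by locating switches. It does not affect the planar examples with finitely many switches in [3].

### B. Local Minimizers of Discretized Problems

Along the segment, the yaw angle is the only component of the final state that depends on $u$. We therefore consider
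$$\min_{u\in[0,\ell]}\ \mathcal C(u)=\phi(u,\Psi(u)),\tag{15}$$
where $\phi$ is $C^1$ and $\partial_\psi\phi\ne0$ on a compact rectangle containing the graph of $\Psi$.

**Corollary 2.** *There is $C$ such that the following holds for $0<\delta\le1/C$. If $\mathcal C_h:[0,\ell]\to\mathbb R$ is lower semicontinuous and $\int_0^\ell|\mathcal C_h-\mathcal C|\,du\le\delta$, then its total variation and its number of local minimizers are both at least $\delta^{1-1/\alpha}/C$.*

The proof, in Appendix F, makes no assumption on the origin of $\mathcal C_h$. It may come from time-stepping, switch detection, smoothing or a learned model. For problem (15), a growing number of local minimizers is a necessary consequence of accuracy.

## V. CONCLUSION AND OUTLOOK

A single frictionless polytope that settles onto a face by inelastic impacts can have a nowhere differentiable outcome on an open set of initial states. This behavior is stable under perturbations of the face and the inertia tensor, and it forces accurate discretizations of (15) to have many local minimizers. A general theory of sensitivities for spatial patch contacts therefore needs a condition on the accumulation of impacts. Transversality and positive contact forces do not suffice.

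The bodies constructed here have a heavy core and a CoM close to one edge of the face. We have not estimated the size of the open sets or of the constants. Whether the same occurs for homogeneous convex bodies, or with Coulomb friction, remains open.

## VI. APPENDIX

### A. Proof of Lemma 1

In the limit model, every gap has free acceleration $-1$, and sliding on a facet requires the force $1/|n_i|^2\ge1/75$. The inner products of adjacent normals are $1+b^2-a^2$, $1-7b+5a$ and $25$, all positive. The strict inequalities used below thus persist for (6).

(a) Let $\varphi_j$ be the gap of the facet. All other gaps are positive shortly after the initial time. Suppose $\varphi_j(t)>0$ at such a time, and let $t'$ be its last zero before $t$. Then $\dot\varphi_j(t'^+)=0$, either by assumption or by the impact law for one constraint. On $(t',t)$ we have $\ddot\varphi_j<0$, a contradiction. Hence $\varphi_j\equiv0$. This determines the multiplier and leaves a smooth ODE.

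(b) Let the solution arrive along facet $i$ with $n_j^\top\dot\xi^-<0$. Choose $\Lambda_j>0$ so that $\dot\xi^+=\dot\xi^-+\Lambda_jM^{-1}n_j$ is tangent to facet $j$. Then
$$n_i^\top\dot\xi^+=\Lambda_j\,n_i^\top M^{-1}n_j>0 .$$
So $\dot\xi^+$ satisfies the impact law with $\Lambda_i=0$. It is the only such velocity, since the law is a projection onto a convex cone.

(c) The origin is interior to the trapezoid, so $\nabla\mathcal V(0)$ is interior to the cone spanned by the $n_i$. Thus rest is a solution, and $\mathcal V$ has a strict local minimum on $\mathcal K$ at $0$.

The differential of the energy $\frac12\dot\xi^\top M\dot\xi+\mathcal V$ is $\frac12\sum_in_i^\top(\dot\xi^++\dot\xi^-)\,d\lambda_i$. At contact times, $n_i^\top\dot\xi^-\le0\le n_i^\top\dot\xi^+$. Both terms vanish where the velocity is continuous, and $\Lambda_in_i^\top\dot\xi^+=0$ at jumps. The energy cannot increase, which proves uniqueness. ∎

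### B. Proof of Proposition 1

By symmetry, let $s=+$.

*Step 1: A smooth map.* Start from $(X,\dot X,Y,\dot Y)=(0,-1,Y,V)$ in the plane of $F_+$. Follow the sliding flow, backward if necessary, to the plane of $G_+$ and project the velocity. Continue in the same way to the plane of $G_-$.

For $a=b=Y=0$, both events occur at the apex, and the velocity changes as
$$(-1,V,0)\ \mapsto\ \tfrac1{75}(-26+35V,\,-35+50V,\,7+5V)\ \mapsto\ \tfrac1{45}(4-7V,\,-7+10V,\,7-V).\tag{16}$$
On $G_-$ the acceleration is $(7,5,-74)/75$. The solution therefore returns to the plane of $F_-$ after the time $5(7-V)/111$. Let $(X_3,W_3,Y_3,V_3)$ be $(X,\dot X,Y,\dot Y)$ after the projection at this third event. Then
$$W_3=\frac{197-266V}{1665},\qquad V_3=\frac{224-365V}{1665}.\tag{17}$$
For $V=0$, the three arriving gaps have derivatives $-7$, $-14/3$ and $-7/45$. By the implicit function theorem, $(X_3,W_3,Y_3,V_3)$ is smooth in $(Y,V,a,b)$ near zero.

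*Step 2: The map describes the solution.* Let $a,b>0$, and let the exit point have $y>0$.

On $G_+$, (16) shows that $y$ decreases and that the gap of $F_+$ increases. The gap of $F_-$ is at least that of $F_+$ while $y\ge0$. Thus the solution reaches $G_+\cap G_-$ away from the apex.

On $G_-$ we have $\dot y<0$ up to the third event. The gap of $F_-$ starts positive and increasing, and first vanishes at that event. The gaps of $F_+$ and $G_+$ are positive there because $y<0$.

On $F_-$, the function $mX-Y$ starts at zero. Its initial derivative is positive since $224/197<7/5$. Its second derivative $A-mB$ is positive when $b=O(a^3)$. Hence the next event is a valley crossing. By Lemma 1, this is the only solution.

*Step 3: The new crossing.* Put $p_3=\sqrt{V_3^2+2AY_3}$. The crossing occurs after the time $t_3=(V_3+p_3)/A$, with $p=ep_3$. From (7), $\hat w=\sqrt{W_3^2+2BX_3}$ and
$$\hat w\,\hat r=\frac{V_3}A+\frac{(1+e)p_3}{(1-e)A}-\frac{W_3+\hat w}B .$$
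Set $b=\beta a^3$. Since $(1+e)/(1-e)=(1+b^2)/a^2$, the function $a^3\hat r$ extends smoothly in $(Y,V,a,\beta)$ to $a=0$. By (17), its value for $a=Y=0$ is
$$\frac{224-365V}{197-266V}-\frac2\beta .$$
This vanishes at $V=0$, $\beta=197/112$. There its $\beta$-derivative is positive and its $V$-derivative equals $-12321/197^2=-(111/197)^2$.

The implicit function theorem gives $b_*$ and the first three limits in (10). For the last one, $AX=A(X_3+W_3t_3-Bt_3^2/2)\to2W_3V_3$. Therefore $p^2/(2eAX)\to V_3/(4W_3)=56/197$. ∎

### C. Proof of Proposition 2

We fix a small $a$ and choose $K$, then $b$, then $\varepsilon_0$. Steps 1–4 concern the limit model with $w=1$. Their constants may depend on $a$, but are uniform as $b\downarrow b_*$, that is, as $\bar r\downarrow0$. Note that $b-b_*=O(\bar r)$.

*Step 1: No early exit.* Consider the *valley motion*, in which $G_\pm$ are ignored. Let $X_0$ be its initial position and $t_1=\sigma-r$. Concavity gives $X(t)\ge X_0(t_1-t)/t_1$. By (9) and (7),
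$$Y(t)\le\frac{p^2}{2eA}\,\frac{\sigma-t}\sigma .$$
For $0\le t\le t_1-1$, it follows from (10) that
$$\frac YX\le(1+r)\frac{p^2}{2eAX_0}<\frac12<m .$$
Between $t_1-1$ and $\sigma$, we have $\dot X<-3/4$ and, by (9), $|\dot Y|<1/4$. There $mX-Y$ decreases strictly.

Let $X_k$ be the position of the $k$-th crossing of the valley motion. If $X_k=0$ for some $k$, the solution runs into the apex. Otherwise it exits, with $Y>0$, on the arc for which $X_k>0>X_{k+1}$. The exit side alternates with $k$.

*Step 2: The singular set.* We have $X_k=\Delta_k-B\Delta_k^2/2$ with $\Delta_k=\sigma e^k-r$. Only the finitely many indices with $\bar r/5\le\bar\sigma e^k\le3\bar r$ matter. For them, the set $\{X_k=0\}$ lies within $O(K\bar r^2)$ of the hyperplane $r=\bar\sigma e^k$. Along unstable curves, $dX_k=(-1+O(K\bar r))\,dr$.

Consecutive hyperplanes bounding a slab that meets $\mathcal D$ have distance between $(1-e)\bar r/4$ and $2(1-e)\bar r/e$. Since $e$ is close to one, this proves (b) for small $\bar r$.

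*Step 3: The branches.* On the $k$-th branch, $\mathcal T$ is the composition of (8) at $\rho=r$ with the map of Proposition 1. This formula is smooth on all of $\mathcal D$. Its first and second derivatives are bounded independently of $k$ and $\bar r$, so $\|D^2\mathcal T\|<1/\bar r$ for small $\bar r$.

On the branch, (9), (11) and (12) give $|r^+-\bar r|\le\frac23\bar r+O(\bar r^2)$. We also have $|\sigma^+-\bar\sigma|\le C_0\bar r$, with $C_0$ depending only on $a$. The ratio $w^+/w$ is close to $197/1665\in(1/9,1/8)$. This proves (a) if $K>C_0$.

Since $e^k=O(\bar r)$, differentiating (8) for $\|d\zeta\|\le1$ gives $dY=O(K\bar r)$ and $dV=A\,dr+O(K\bar r)$. After enlarging $C_0$, we obtain
$$
\begin{aligned}
dr^+&=-E\,dr+O(K\bar r), &\qquad |d\sigma^+|&\le C_0+O(K\bar r),\\
dL^+&=dL, &\qquad |d\log w^+|&\le K+C_0+O(K\bar r).
\end{aligned}
$$
Fix $K>\max\{2,C_0\}$. For small $\bar r$, the components other than $dr^+$ contribute less than $3$ to the norm. As $E>6$, this proves (c).

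*Step 4: The signed area.* As $\bar r\to0$, the path from an exit on side $+$ to the next exit converges uniformly to the path of Proposition 1 at $(0,0,b_*)$, continued by the valley motion up to $X=0$. This follows from (8) and the bound (9) on the last arcs.

On the limiting path, $y\le0$ on $G_-$. Put $S=2p_3^3/(3A^2)$, which is $\int Y\,dt$ over a full arc with initial speed $p_3$. The first arc on $F_-$ starts with $\dot Y>0$, so it contains the descending half of such an arc. Its area is at least $S/2$.

The following arcs lie on the sides $+,-,+,\dots$ and have areas $Se^3,Se^6,\dots$. All of them are completed because $\hat r=0$. Their signed sum is $Se^3/(1+e^3)<S/2$. Since $y$ is a fixed positive multiple of $\pm Y$ on $F_\pm$, the number $S_0=-\int y\,dt$ is positive.

We now fix $b$ so that Steps 1–3 apply and (d) holds with $|\vartheta|<1/8$.

*Step 5: The full model.* Given $\zeta\in\mathcal D$, use (6) with $\tau=w$. The valley motion has to be followed only through a fixed finite number of crossings, all transversal. The functions $X_k$ and the branch formulas are thus finite compositions of smooth flows, hitting times and velocity projections. They are smooth in $r,\sigma,\tau,L$ and the body data.

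For nominal data and $\tau=0$, they equal those of the limit model. Derivatives with respect to $\log w$ carry a factor $\tau$, apart from the term $\log w$ in $\log w^+$. Hence, as $\varepsilon_0\to0$, their differences from the limit model tend to zero in $C^2(\mathcal D)$.

All inequalities in Steps 1–4 have a margin, and so do the sign conditions on velocities and accelerations in Step 2 of Appendix B. They persist for small $\varepsilon_0$. By Lemma 1, the branch formulas describe the unique solution. The remaining bounds in (d) follow by undoing the scaling. ∎

### D. Proof of Proposition 3

*Step 1: The set $U$.* Choose an interior point of $\mathcal D$ on side $+$ with a small scale $w$, to be fixed in Step 4. The jump at the valley is invertible, so this point comes from a state sliding on $F_-$. Follow that sliding motion backward for a short time. Then add $-wM^{-1}n$ to the velocity, where $n$ is the normal of $F_-$, and follow free flight backward for a still shorter time.

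The result is a contact-free state. From a neighborhood $U$ of it, the body lands transversally on $F_-$ and crosses the valley at a point $\zeta_0\in\mathcal D$ that depends smoothly on the initial state.

As the two short times tend to zero, the derivative of $\zeta_0$ with respect to $\dot c_3$ tends to the following variation: $X$ and $L$ are fixed, and the vertical velocity is projected first onto the plane of $F_-$ and then onto that of $F_+$. In the limit model this gives $dW=B$ and $dp=-eA$. For $w=1$, (7) yields
$$dw=WB,\qquad d\sigma=-\frac{2e}{1-e}-\sigma WB,\qquad dr=d\sigma-(1-W^2).$$
Here $|W|\le1$ and $\sigma B\le3$, whereas $2e/(1-e)$ is large. The variation is therefore strictly inside the cone of unstable directions.

For small $\varepsilon_0$ and small $U$, vertical segments thus have length at most one and are mapped to unstable curves. With primes denoting derivatives in $u$, they satisfy $C^{-1}\le|r_0'|\le C$ and $\|\zeta_0''\|\le C$.

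*Step 2: Regular states.* Put $\zeta_n=\mathcal T^n\zeta_0$. The points at which one of $\zeta_0,\dots,\zeta_{n-1}$ is singular cut a segment into finitely many intervals, the *pieces of generation $n$*. On each piece, $\zeta_n$ is an unstable curve and
$$C^{-1}(E/2)^n\le|r_n'|\le C(2E)^n,\qquad 9^{-n}w_0\le w_n\le8^{-n}w_0.\tag{18}$$

The states with no singular iterate form a Borel set and include all but countably many points of each segment. For such a state, the $n$-th cycle has duration, velocity variation and total impulse $O(w_n)$. The cycles therefore join to a solution with velocity of bounded variation, which reaches $\xi=\dot\xi=0$ at a time $t_\infty<1$ if $w$ is small. By Lemma 1, the state is regular. A state with a singular iterate is not, since several vertices arrive at once.

*Step 3: Most pieces are long.* Let $N_n$ be the supremum of $\|\zeta_n''\|/|r_n'|^2$ over all pieces. The chain rule and Proposition 2(c) give
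$$N_{n+1}\le\frac4{E^2}\Big(\frac1{\bar r}+2EN_n\Big).$$
Thus $N_n\le1/(4\bar r)$ for $n\ge n_*$, with $n_*$ independent of the segment. On a piece, $\log|r_n'|$ varies by at most $2\bar rN_n$. Hence
$$\sup_I|r_n'|\le2\inf_I|r_n'|\qquad(n\ge n_*).\tag{19}$$

For a piece $I$, let $\omega_I$ be the width of $\zeta_n(I)$ and let $m_I=\sup_I1/|r_n'|$. Set $Z_n=\sum_Im_I$. Each piece splits into at most $2+\omega_I/\ell_0$ pieces of the next generation, and $m_I\omega_I\le2|I|$ by (19). Therefore
$$Z_{n+1}\le\frac4EZ_n+\frac{4\ell}{E\ell_0}\qquad(n\ge n_*).$$
Since $Z_{n_*}\le C$, we obtain $Z_n\le C(4/E)^n+8\ell/(E\ell_0)$.

Call $I$ *long* if $\omega_I\ge20\ell_0$. As $|I|\le m_I\omega_I$, the other pieces have total length at most
$$20\ell_0Z_n\le C(4/E)^n+160\,\ell/E .$$
If $\ell\ge C(4/E)^n$ with a large enough $C$, then $n\ge n_*$ and this bound is at most $\ell/2$. The long pieces satisfy (13) by (18).

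*Step 4: Yaw gained after an exit.* Define
$$\tilde\psi(t)=\psi(t)+\frac L{J_{33}}(1-t)+\Gamma(0)^\top\theta(t),$$
so that $\tilde\psi(1)=\Psi$. Expanding (5) and using (3), we obtain
$$\frac{d\tilde\psi}{dt}=-\mu\big(y+O(\varepsilon_0|\xi|)\big)+O\big(|\xi|^2+|\xi||\dot\xi|\big),\qquad\mu=\frac{2LJ_{23}}{J_{33}^2}>0.\tag{20}$$
Let $t_n$ and $s_n$ be the time and side of the exit that follows $\zeta_n$, and set $\Psi_n=\tilde\psi(t_n)$. Proposition 2(d) gives
$$\Psi_{n+1}-\Psi_n=s_n\mu S_0w_n^3(1+\vartheta_n),\qquad|\vartheta_n|\le\tfrac14+C\varepsilon_0+Cw_n/\mu,$$
with $C$ independent of the body. We decrease first $\varepsilon_0$ and then, for the given body, the scale in Step 1, so that $|\vartheta_n|\le1/2$. Since $w_{j+1}^3\le w_j^3/512$, summation yields
$$\tfrac13\mu S_0w_n^3\le s_n(\Psi-\Psi_n)\le2\mu S_0w_n^3.\tag{21}$$
On the regular states, $\Psi$ is thus the uniform limit of the continuous functions $\Psi_n$. It varies by less than $\pi$ if $w$ and $U$ are small. This completes (a).

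*Step 5: Yaw gained before an exit.* Under the scaling (6), the differential of $\tilde\psi$ becomes $\tau^3$ times a smooth expression. Its increment from $\zeta_j$ to the next exit, or to $\zeta_{j+1}$, is therefore $w_j^3$ times a function with bounded value and derivative on each branch. On a piece of generation $n$, away from its singular points,
$$|\Psi_n'|\le C+C\sum_{j\le n}w_j^3|r_j'|\le Cw_n^3|r_n'|\sum_{j\le n}\Big(\frac{2\cdot729}E\Big)^{n-j}\le Cw_n^3|r_n'|.\tag{22}$$
The first constant is absorbed into the term $j=0$, since $w_0^3|r_0'|$ is bounded below on $U$.

Moreover, $\Psi_n$ extends continuously across the singular points of $\zeta_n$. Indeed, from both sides the exit time tends to the time at which the valley motion reaches the apex.

*Step 6: The jump.* By Proposition 2(b), a long piece $I$ contains a singular point $u_*$ at $r$-distance at least $\ell_0$ from both ends. By (19), $|r_n'|\le4\bar r/|I|$. Take $\eta<\ell_0/(4\bar r)$, and let $I_\pm$ be the open intervals of length $\eta|I|$ on either side of $u_*$. They lie in $I$, and $s_n$ is constant on each of them, with opposite values.

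Along an unstable curve, $w_n$ varies by at most the factor $\exp(2K\bar r)$. For regular $u_\pm\in I_\pm$, (21) and (22) therefore give
$$|\Psi(u_+)-\Psi(u_-)|\ge\big(C^{-1}-C\eta\big)\,w_n(u_*)^3,$$
with $C$ independent of $\eta$ and $n$. A small $\eta$ and (18) yield (14). ∎

### E. Proofs of Theorem 1 and Corollary 1

By (11), we can choose $a$ with $(E/4)^{\alpha/2}\ge3000$. We apply Proposition 3, whose part (a) gives (i).

For (ii), let $n$ be the smallest integer with $C(4/E)^n\le\ell$. Then
$$729^{-n}\ge(4/E)^{n\alpha/2}\ge\ell^{\alpha/2}/C,\tag{23}$$
and (14) gives the jump.

For (iii), suppose that $\Psi$ is $\alpha$-Hölder on a set $\mathcal G$ of regular points with positive measure. By the Lebesgue density theorem, there are subsegments of arbitrarily small length $\ell$ in which the complement of $\mathcal G$ has measure less than $\eta\ell/2$. Apply Proposition 3(b) to such a subsegment, with $n$ as in (23). The intervals $I$ cover at least half of it, so for one of them both $I_-$ and $I_+$ meet $\mathcal G$. This gives $\ell^{\alpha/2}\le C\ell^\alpha$, which is false for small $\ell$.

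For (iv), let $n$ be the largest integer with $\varepsilon\le\eta C^{-1}(2E)^{-n}$, where $C$ is the constant in (13). Then $\varepsilon$ and $(2E)^{-n}$ are comparable, and
$$(4/E)^n\le(2E)^{-n/2}\le C\sqrt\varepsilon .$$
Hence Proposition 3(b) applies when $\varepsilon\le\ell^2/C$. By (13), there are at least $\ell(E/2)^n/C$ intervals $I$. For each of them, the set of $u$ with $u\in I_-$ and $u+\varepsilon\in I_+$ has length $\varepsilon$. The left-hand side of (4) is therefore at least
$$C^{-1}(E/2)^n\,\varepsilon\,729^{-n}\ \ge\ C^{-1}2916^{-n}\ \ge\ C^{-1}\varepsilon^{\alpha/2}.$$
This proves Theorem 1.

For Corollary 1, Fubini's theorem and (i) show that the nonregular states form a null set. Suppose the time-one map were differentiable at some state of $U$. The final states along a vertical segment of length $\ell$ starting there would differ by $O(\ell)$. By (ii), two of their yaw angles differ by at least $\ell^\alpha/C$, and by less than $\pi$. This is impossible for small $\ell$.

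Finally, a function that is approximately differentiable on a set of positive measure is Lipschitz on a subset of positive measure [18, Theorem 3.1.8]. By Fubini's theorem, such a subset meets some vertical segment in positive measure, contradicting (iii). ∎

### F. Proof of Corollary 2

Write $\Delta_\varepsilon g=\int_0^{\ell-\varepsilon}|g(u+\varepsilon)-g(u)|\,du$. The assumption on $\phi$ and (4) give
$$\Delta_\varepsilon\mathcal C\ge C^{-1}\Delta_\varepsilon\Psi-C\varepsilon\ge c_0\varepsilon^\alpha$$
for some $c_0>0$ and all small $\varepsilon$. Choose $\varepsilon$ with $c_0\varepsilon^\alpha=4\delta$.

Let $[g_0,g_1]$ contain the range of $\mathcal C$, and let $g$ be $\mathcal C_h$ truncated to this interval. Then $\int|g-\mathcal C|\le\delta$, so $\Delta_\varepsilon g\ge2\delta$. Since $\Delta_\varepsilon g$ is at most $\varepsilon$ times the total variation of $\mathcal C_h$, the first claim follows.

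Now let $\mathcal C_h$ have $N<\infty$ local minimizers. Each of its sublevel sets has at most $N$ components. Otherwise, $N$ points outside the sublevel set would divide $[0,\ell]$ into $N+1$ intervals that all meet it. On each closed interval, $\mathcal C_h$ attains its minimum, and it does so away from the dividing points. This would give $N+1$ local minimizers.

The indicator of a sublevel set thus satisfies $\Delta_\varepsilon\le2N\varepsilon$. Integrating over the levels in $[g_0,g_1]$ gives
$$2\delta\le\Delta_\varepsilon g\le2N\varepsilon(g_1-g_0),$$
and hence $N\ge\delta^{1-1/\alpha}/C$. ∎

## REFERENCES

[1] D. E. Stewart and M. Anitescu, "Optimal control of systems with discontinuous differential equations," *Numer. Math.*, vol. 114, 2010.

[2] A. Nurkanović, J. Frey, A. Pozharskiy, and M. Diehl, "FESD-J: Finite elements with switch detection for numerical optimal control of rigid bodies with impacts and Coulomb friction," *Nonlinear Anal. Hybrid Syst.*, vol. 52, 2024.

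[3] C. Dietz, A. Nurkanović, S. Albrecht, and M. Diehl, "High accuracy numerical optimal control for rigid bodies with patch contacts through equivalent contact points – Extended version," arXiv:2403.13931, 2024.

[4] J. J. Moreau, "Unilateral contact and dry friction in finite freedom dynamics," in *Nonsmooth Mechanics and Applications*. Springer, 1988.

[5] M. A. Aizerman and F. R. Gantmacher, "Determination of stability by linear approximation of a periodic solution of a system of differential equations with discontinuous right-hand sides," *Quart. J. Mech. Appl. Math.*, vol. 11, 1958.

[6] P. Ballard, "The dynamics of discrete mechanical systems with perfect unilateral constraints," *Arch. Ration. Mech. Anal.*, vol. 154, 2000.

[7] A. M. Pace and S. A. Burden, "Piecewise-differentiable trajectory outcomes in mechanical systems subject to unilateral constraints," arXiv:1610.05645, 2016.

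[8] H. J. T. Suh, M. Simchowitz, K. Zhang, and R. Tedrake, "Do differentiable simulators give better policy gradients?" in *Proc. ICML*, 2022.

[9] L. Shu et al., "Same physics, different gradients: A state-of-the-art report on differentiable physics simulation," arXiv:2611.12162, 2026.

[10] G. W. Housner, "The behavior of inverted pendulum structures during earthquakes," *Bull. Seismol. Soc. Am.*, vol. 53, 1963.

[11] A. B. Nordmark and P. T. Piiroinen, "Simulation and stability analysis of impacting systems with complete chattering," *Nonlinear Dyn.*, vol. 58, 2009.

[12] C. Budd and F. Dux, "Chattering and related behaviour in impact oscillators," *Phil. Trans. R. Soc. A*, vol. 347, 1994.

[13] R. Alzate, P. T. Piiroinen, and M. di Bernardo, "From complete to incomplete chattering: A novel route to chaos in impacting cam-follower systems," *Int. J. Bifurcation Chaos*, vol. 22, 1250102, 2012.

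[14] T. Baranyai and P. L. Várkonyi, "Zeno chattering of rigid bodies with multiple point contacts," arXiv:1704.03044, 2017.

[15] P. L. Várkonyi and Y. Or, "Lyapunov stability of a rigid body with two frictional contacts," arXiv:1603.09672, 2016.

[16] N. Chernov and R. Markarian, *Chaotic Billiards*. American Mathematical Society, 2006.

[17] J. L. Kaplan, J. Mallet-Paret, and J. A. Yorke, "The Lyapunov dimension of a nowhere differentiable attracting torus," *Ergodic Theory Dynam. Systems*, vol. 4, 1984.

[18] H. Federer, *Geometric Measure Theory*. Springer, 1969.
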